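# The Complexity of Recourse Models with Partially Random Right-Hand Side: Lineality Regions and Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage stochastic programs with complete linear recourse in which $k$ components of the right-hand side are random. For continuous densities that are positive exactly in the interior of a box, we classify the problem of deciding strong convexity of the expected recourse. For $k\ge2$ it is NP-complete near a point and $\Pi_2^p$-complete near a box. For $k=1$ it is polynomial and coNP-complete, respectively. Our main result shows that these difficulties are fragile. Let the $m$ second-stage costs and the $m$ lower bounds be independent, with densities at most $1/\delta$ and $1/\varepsilon$, and let the multipliers of the random rows stay in a cube of side $\sigma$. Then the expected number of lineality regions of the second-stage value function that meet a cube of side $\tau$ is at most $\big(2+2m\sqrt{\tau\sigma/(\delta\varepsilon)}\big)^k$. The recourse matrix, of full row rank, is not perturbed, and its entries do not otherwise enter the bound. The square root cannot be improved, and the bound extends to convex quadratic second stages. For fixed $k$, we obtain smoothed polynomial algorithms for deciding strong convexity and, for polynomial densities on a box, for evaluating the expected recourse exactly.

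**Key Words:** Stochastic programs with complete recourse, strong convexity, polyhedral complex, parametric programming, smoothed analysis

**AMS 2020 subject classification:** 90C15, 90C31, 90C60

## 1 Introduction

This paper is about the computational cost of the strong-convexity analysis in [26]. We consider the model

$$\min\{g(x)+\tilde Q(Ax)\ :\ x\in C\} \tag{1.1}$$

where

$$\tilde Q(\chi)=\int_{\mathbb R^k}\Phi(z-\chi)\,\mu(dz) \tag{1.2}$$

and

$$\Phi(t)=\min\{q^Ty\ :\ W_1y=t,\ W_2y=z_2,\ y\ge l\}. \tag{1.3}$$

The function $g$ and the set $C$ are convex. The matrix $W=\binom{W_1}{W_2}$ has $s$ rows and $m$ columns, and only the $k$ rows of $W_1$ have a random right-hand side. Usually $l=0$. We write $M_D=\{u:W^Tu\le q\}$ and denote by $\pi_1$ the projection on the first $k$ coordinates. The maximal full-dimensional polyhedra on which $\Phi$ is affine are its *lineality regions*. With their faces they form the *lineality complex*.

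Extending [25], Schultz proved the following in [26, Theorem 3.3].

**Theorem 1.1** *Let $l=0$, let $W$ have full row rank, and let (1.3) be feasible for all $t$. Assume that $\pi_1M_D$ has interior points and that $\mu$ has a finite first moment. Let $V$ be open and convex. Suppose that there are $r,\rho>0$ and a point $e$ on each unbounded facet of each lineality region such that a density of $\mu$ is at least $r$ within distance $\rho$ of every set $e+V$. Then $\tilde Q$ is strongly convex on $V$.*

Strong convexity yields Lipschitz stability of optimal solutions [23], and sufficient conditions are also known for risk-averse models [11]. If $\mu$ has bounded support, however, Theorem 1.1 requires information on the position of the lineality complex. In [26] this information is obtained by enumerating vertices or submatrices, with the warning that only models of moderate size can be handled. Two questions remain. Is there an efficient test, at least when few components are random? And how large is the complex in a typical model?

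Theorem 3.1 answers the first question. Unless P = NP, there is no efficient exact test, already for two random components.

Theorem 3.3, our main result, answers the second. Raise each cost by an independent uniform amount in $[0,\delta]$, and relax each bound by an independent uniform amount in $[0,\varepsilon]$. If $\pi_1M_D$ stays in a cube of side $\sigma$, then the expected number of lineality regions meeting a cube of side $\tau$ is at most

$$\Big(2+2m\sqrt{\frac{\tau\sigma}{\delta\varepsilon}}\Big)^k. \tag{1.4}$$

For instance, if shortage and surplus in the random rows are allowed at unit cost at most $L$, one can take $\sigma=2(L+\delta)$. No subdeterminant, condition number or diameter of the second-stage problem occurs. Without perturbation, the number of regions can be exponential in $m$ even for $k=1$ [20].

Estimate (1.4) is a smoothed bound in the sense of Spielman and Teng [27]. Their bound, and its improvements in [17] and [4], concern two-dimensional shadows, which correspond to $k=1$, and all entries of the matrix are perturbed. Closest to our setting are Kelner and Spielman [18] and Bach, Black, Huiberts and Kafer [3], who keep the matrix fixed. They also treat one parameter, use a random shadow plane, and obtain bounds that involve the geometry of the whole feasible set. Network matrices with one parameter are treated in [9], and binary problems with several objectives in [22]. We know of no earlier bound like (1.4) for several parameters and an arbitrary fixed matrix.

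Our proof rests on an inequality for subdifferentials of arbitrary convex functions (Lemma 3.2). It balances a primal volume against a dual one, in the same spirit as edge lengths are balanced against angles in [17], [4], [3].

As to hardness, evaluating expected recourse functions is known to be #P-hard [13], [16], and Buchheim [10] examines the effect of fixing dimensions. Deciding strong convexity of quartic polynomials is NP-hard [1]. Our reductions combine repeated folding, as used in [7], with the idea of hiding a hard problem in a parametric path, as in [12].

Section 2 contains a criterion for strong convexity and a family of examples. Section 3 proves the two theorems, and Section 4 derives the algorithms. Section 5 lists what remains open.

## 2 Recourse Models with Few Random Components

A *box* is a product of compact intervals. Except in Theorem 3.3, which has its own hypotheses, we assume the following.

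**(A1)** $W$ has full row rank, and (1.3) is feasible for every $t\in\mathbb R^k$.

**(A2)** $M_D\ne\emptyset$.

Both can be checked in polynomial time. Indeed, (1.3) is feasible for every $t$ if and only if it is feasible for $t=0$ and each signed unit vector equals $W_1y$ for some $y\ge0$ with $W_2y=0$. These vectors $y$ also show that $\pi_1M_D$ is bounded. The function $\Phi$ is finite, convex and piecewise linear.

A *basis* is a set $B$ of $s$ column indices with $W_B$ invertible. Put

$$u^B=W_B^{-T}q_B,\qquad d_B=\pi_1u^B,\qquad \mathcal K_B=\{t\ :\ W_B^{-1}((t,z_2)-Wl)\ge0\}.$$

The basis is *optimal at $t$* if $u^B\in M_D$ and $t\in\mathcal K_B$. In that case $d_B\in\partial\Phi(t)$. Every $t$ has an optimal basis. Since the sets $\mathcal K_B$ are closed, each point of a lineality region has an optimal basis whose vector $d_B$ is the gradient of $\Phi$ on that region. Thus the number of regions meeting a set is at most the number of bases that are optimal somewhere in it.

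When discussing strong convexity we add:

**(A3)** $\mu$ has a continuous density $\theta$ that is positive in the interior of a box $Z$ and vanishes elsewhere.

Independent triangular distributions are an example. Call a basis *visible from $\chi$* if it is optimal at some point of $\operatorname{int}Z-\chi$.

**Lemma 2.1** *Assume (A1)–(A3), and let $V$ be a box, possibly a single point. The following are equivalent.*

*(i) $\tilde Q$ is strongly convex on a convex neighbourhood of $V$.*

*(ii) For each $\chi\in V$, the gradients of $\Phi$ on the regions meeting $\operatorname{int}Z-\chi$ affinely span $\mathbb R^k$.*

*(iii) For each $\chi\in V$, the vectors $d_B$ of the bases visible from $\chi$ affinely span $\mathbb R^k$.*

**Proof:** The distributional Hessian $D^2\Phi$ is a locally finite measure with positive semidefinite values. The distributional Hessian of $\tilde Q$ is the continuous function

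$$\chi\mapsto\int\theta(t+\chi)\,D^2\Phi(dt).$$

Hence $\tilde Q$ is twice continuously differentiable. By compactness, (i) holds if and only if $\tilde Q''(\chi)$ is positive definite for all $\chi\in V$.

Put $O=\operatorname{int}Z-\chi$. We have $v^T\tilde Q''(\chi)v=0$ if and only if the measure $v^TD^2\Phi\,v$ vanishes on $O$. By semidefiniteness, this means that $D^2\Phi\,v$ vanishes on $O$. Since $O$ is connected, the latter says that $v^T\nabla\Phi$ is almost everywhere constant on $O$. So (i) and (ii) are equivalent.

Each gradient in (ii) is a vector $d_B$ in (iii). Conversely, each such $d_B$ is a subgradient at a point of $O$, hence a convex combination of gradients in (ii). ■

The following example is the source of all our lower bounds. Fix $n\ge1$ and real numbers $b_1,\dots,b_n$, and define

$$\psi_0(t)=t,\qquad \psi_i(t)=|\psi_{i-1}(t)|-b_i,\qquad P(t)=\sum_{i=1}^n2^{n-i}|\psi_{i-1}(t)|.$$

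Let $Y(t)$ be the set of all $y=(y^+,y^-)\in\mathbb R^{2n}_+$ with

$$y_1^+-y_1^-=t,\qquad y_{i+1}^+-y_{i+1}^-=y_i^++y_i^--b_i\quad(i=1,\dots,n-1).$$

It contains the point $y(t)$ given by $y_i^\pm(t)=\max\{\pm\psi_{i-1}(t),0\}$. Put $c(y)=\sum_i2^{n-i}(y_i^++y_i^-)$, so that $c(y(t))=P(t)$.

**Lemma 2.2** *For all $t\in\mathbb R$ and $y\in Y(t)$,*

$$c(y)\ \ge\ P(t)+\|y-y(t)\|_\infty .$$

*Consequently, if $h$ has Lipschitz constant $\gamma$ with respect to $\|\cdot\|_\infty$, then*

$$\min\{\gamma c(y)+h(y)\ :\ y\in Y(t)\}=\gamma P(t)+h(y(t)). \tag{2.1}$$

**Proof:** Put $\xi_{i-1}=y_i^+-y_i^-$ and $e_i=y_i^++y_i^--|\xi_{i-1}|\ge0$. The constraints give $\xi_0=t$ and $\xi_i=|\xi_{i-1}|+e_i-b_i$. By induction, $|\xi_{i-1}-\psi_{i-1}(t)|\le\sum_{j<i}e_j$. Therefore

$$c(y)-P(t)\ \ge\ \sum_{i=1}^n2^{n-i}\Big(e_i-\sum_{j<i}e_j\Big)=\sum_{j=1}^ne_j.$$

Also $y_i^\pm=\max\{\pm\xi_{i-1},0\}+e_i/2$, whence $\|y-y(t)\|_\infty\le\sum_je_j$. ■

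If $h$ is the maximum of a list of affine functions, then (2.1) can be written in the form (1.3) with $l=0$. One introduces a variable $\zeta^+-\zeta^-$ for the value of $h$ and one slack variable for each affine function. The columns of the $y_i^+$ and of the slacks form an invertible triangular matrix, and the optimal value is always finite. Hence (A1) and (A2) hold.

Now take $b_i=2^{n-i}$. By induction on $i$, the interval $[-2^n,2^n]$ splits into $2^i$ intervals of length $2^{n-i+1}$, which we call the *blocks of level $i$*. Their interiors correspond bijectively to the sign patterns of $(\psi_0,\dots,\psi_{i-1})$, and $\psi_i$ maps each block isometrically onto $[-2^{n-i},2^{n-i}]$.

For $a\in\{0,1\}^n$, let $I_a=[t_a-1,t_a+1]$ be the block of level $n$ in whose interior $\psi_{i-1}>0$ exactly when $a_i=1$. The centres $t_a$ are the odd integers in $[-2^n,2^n]$. On $I_a$ we have

$$|\psi_n(t)|=|t-t_a|,\qquad |\psi_{i-1}(t)|\ge1-|t-t_a|\quad(i=1,\dots,n). \tag{2.2}$$

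The inequality holds because $\psi_{i-1}$ is affine on $I_a$, with slope $\pm1$ and no zero in the interior. Summing the identities $\psi_i^2=\psi_{i-1}^2-2b_i|\psi_{i-1}|+b_i^2$ gives

$$2P(t)=t^2-\psi_n(t)^2+\sum_{i=1}^nb_i^2. \tag{2.3}$$

So $P$ is affine on $I_a$ with slope $t_a$.

Let $F$ be a Boolean formula in $a_1,\dots,a_n$ in conjunctive normal form, with at most three literals per clause. In each clause, add up $y_i^+$ for the literals $a_i$ and $y_i^-$ for the literals $\neg a_i$. Let $S(y)$ be the smallest of these sums. Then $S$ is concave, has Lipschitz constant 3, and for $t\in I_a$

$$S(y(t))=0\ \text{ if $a$ violates $F$},\qquad S(y(t))\ge1-|t-t_a|\ \text{ if $a$ satisfies $F$}. \tag{2.4}$$

## 3 Complexity

We begin with the worst case. An instance of the problem BOX consists of rational data $W,q,z_2,l$ satisfying (A1), (A2), and rational boxes $Z,V$ with $\operatorname{int}Z\neq\emptyset$. The question is whether, under (A3), $\tilde Q$ is strongly convex on a neighbourhood of $V$. By Lemma 2.1, the answer depends on $\mu$ only through $Z$. The problem POINT is the special case where $V$ is a single point.

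**Theorem 3.1** *(a) For $k=1$, POINT is solvable in polynomial time and BOX is coNP-complete.*

*(b) For every fixed $k\ge2$, and also when $k$ is part of the input, POINT is NP-complete and BOX is $\Pi_2^p$-complete.*

*The hardness statements hold for instances with $l=0$ and $\operatorname{int}\pi_1M_D\ne\emptyset$.*

**Proof:** *Membership.* For rational $\chi$, visibility of a given basis can be tested by linear programming. By Lemma 2.1, a list of $k+1$ visible bases with affinely independent vectors $d_B$ is a certificate for POINT. So POINT is in NP.

For $k=1$, the answer to POINT is negative exactly when $\Phi$ is affine on $Z-\chi$. This is decided by evaluating $\Phi$ at the endpoints and the midpoint.

Suppose that condition (iii) of Lemma 2.1 fails at some $\chi\in V$. A basis $B$ with $u^B\in M_D$ and $\mathcal K_B\neq\emptyset$ is visible exactly from the points of

$$\operatorname{int}Z-\mathcal K_B=\operatorname{int}(Z-\mathcal K_B).$$

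The polyhedron $Z-\mathcal K_B$ is a linear image of a polyhedron of polynomial encoding length. Hence it can be described by inequalities of polynomial encoding length each [24, Theorem 10.2].

For every such $B$ that is not visible from $\chi$, choose one of these inequalities, $a^T\chi'\le\beta$ with $a\neq0$, for which $a^T\chi\ge\beta$. The points $\chi'\in V$ that satisfy all the reversed inequalities form a nonempty polytope. A vertex of this polytope has polynomial encoding length, and every basis visible from it is visible from $\chi$. So (iii) also fails at that vertex. It follows that BOX is in $\Pi_2^p$, and in coNP if $k=1$.

*Hardness for $k=1$.* Given $F$, put

$$h(y)=\max\{0,\ |y_n^++y_n^--1|-3S(y)\}.$$

This is a maximum of polynomially many affine functions, and it has Lipschitz constant 11. By (2.1), $\Phi(t)=11P(t)+h(y(t))$ is a value function of the form (1.3). Let $Z=[-5/8,5/8]$ and $V=[-2^n+1,2^n-1]$.

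If $F$ is unsatisfiable, then (2.2)–(2.4) show that $\Phi$ has the slopes $11t_a\pm1$ on the two halves of each $I_a$. Thus $\Phi$ has a kink at every integer of $(-2^n,2^n)$. Each interval $\operatorname{int}Z-\chi$ with $\chi\in V$ contains such an integer, and the answer is positive.

If $a$ satisfies $F$, then $h(y(t))=0$ for $|t-t_a|\le3/4$. So $\Phi$ is affine on $Z-\chi$ for $\chi=-t_a$, and the answer is negative.

In both cases $\Phi\ge11P$ tends to infinity in both directions. Hence it has two different slopes, and $\pi_1M_D$ has interior points.

*Hardness for $k=2$.* Deciding sentences $\forall a'\,\exists a''\,F(a',a'')$, with $F$ as above, is $\Pi_2^p$-complete [28]. If the number $n_0$ of universal variables is zero, it is NP-complete.

Append two new variables to $a''$ and require the first of them by a unit clause. Insert two further variables, which occur in no clause, between $a'$ and $a''$. Let $n$ be the total number of variables, ordered in this way, and let $\lambda=2^{n-n_0-1}$ be the length of a block of level $n_0+2$. Each such block fixes $a'$ and runs through all values of $a''$. Because of the unit clause, it contains at least two intervals $I_a$ whose assignments violate $F$.

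Apply (2.1) with $h(y)=\max\{t_2,-S(y)\}$, taking the row that expresses $\zeta^+-\zeta^-\ge t_2$ as the second random row. This gives

$$\Phi(t_1,t_2)=3P(t_1)+\max\{t_2,\,-S(y(t_1))\}.$$

Put

$$Z=[-\tfrac32\lambda,\tfrac32\lambda]\times[-\tfrac34,-\tfrac14],\qquad V=[-2^n+2\lambda,\,2^n-2\lambda]\times\{0\}.$$

By (2.3) and (2.4), the gradient of $\Phi$ at $(t_a,-1/2)$ is $(3t_a,1)$ if $a$ satisfies $F$, and $(3t_a,0)$ otherwise.

Suppose that the sentence is true, and let $\chi\in V$. The first factor of $\operatorname{int}Z-\chi$ is an open interval of length $3\lambda$ inside $[-2^n,2^n]$. It therefore contains a whole block of level $n_0+2$. This block supplies one gradient with second component 1 and two different gradients with second component 0. These are affinely independent, so the answer is positive.

Suppose that the sentence fails for some $a'$. Then $S(y(t_1))=0$ on the corresponding block of level $n_0$, which has length $4\lambda$. Choose $\chi\in V$ so that $-\chi_1$ is the centre of this block. On $Z-\chi$ we have $\Phi(t_1,t_2)=3P(t_1)$, and the answer is negative.

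For $n_0=0$ the box $V$ is a single point. This proves both hardness statements. The gradients at the points $(t_a,1)$, together with one gradient whose second component is 0, show that $\pi_1M_D$ has interior points.

*Hardness for $k>2$.* Add $|t_3|+\dots+|t_k|$ to $\Phi$, and replace $Z$ and $V$ by $Z\times[-1,1]^{k-2}$ and $V\times\{0\}$. The set of gradients in Lemma 2.1(ii) is replaced by its product with $\{-1,1\}^{k-2}$, so the answer is unchanged. ■

We turn to perturbed models. It costs nothing to include a quadratic term, so consider

$$\min\{q^Ty+\tfrac12y^TRy\ :\ W_1y=t,\ W_2y=z_2,\ y\ge l\} \tag{3.1}$$

with $R$ symmetric and positive semidefinite. Write $r=q+Ry-W^Tu$ for the reduced costs. A *Kuhn–Tucker point* is a triple $(t,y,u)$ with

$$Wy=(t,z_2),\qquad y\ge l,\qquad r\ge0,\qquad r_j(y_j-l_j)=0\quad(j=1,\dots,m).$$

Let $T\subset\mathbb R^k$ be a box with side lengths $\tau_1,\dots,\tau_k>0$. For any $B\subset\{1,\dots,m\}$, let $\mathcal P_B$ be the polyhedron of Kuhn–Tucker points with

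$$t\in T,\qquad r_j=0\ \ (j\in B),\qquad y_j=l_j\ \ (j\notin B).$$

Let $N(T)$ be the number of sets $B$ with $\mathcal P_B\ne\emptyset$. For $R=0$, every basis that is optimal somewhere in $T$ is counted. Hence $N(T)$ bounds the number of lineality regions meeting $T$.

The data $W,R,z_2,T$ are fixed, and $q,l$ are subject to the following assumptions.

**(A4)** The $2m$ entries of $q$ and $l$ are independent. Each $q_j$ has a density bounded by $1/\delta$, and each $l_j$ has a density bounded by $1/\varepsilon$.

**(A5)** There is a fixed box $U$ with side lengths $\sigma_1,\dots,\sigma_k$ such that, almost surely, $\pi_1u\in U$ for all Kuhn–Tucker points with $t\in T$.

For $R=0$, (A5) holds if $\pi_1M_D\subset U$ almost surely. The vectors $q$ and $l$ are drawn once. They define the model and are the same for all realizations of $z$.

The following lemma is the core of the proof. Integration over monotone graphs by means of the proximal mapping is a standard technique, cf. [2].

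**Lemma 3.2** *Let $G$ be a closed proper convex function on $\mathbb R^d\times\mathbb R^d$, and let $T',U'\subset\mathbb R^d$ be bounded Borel sets. Put*

$$\nu(v,p)=\#\{(t,u)\in T'\times U'\ :\ (u,p)\in\partial G(t,v)\}.$$

*If $f_1\le\alpha$ and $f_2\le\beta$ are Borel probability densities on $\mathbb R^d$, then*

$$\iint\nu(v,p)\,f_1(v)f_2(p)\,dv\,dp\ \le\ \sqrt{\alpha\beta\,\operatorname{vol}T'\,\operatorname{vol}U'}.$$

**Proof:** For $w\in\mathbb R^{2d}$ put

$$(t(w),v(w))=\operatorname{prox}_G(w),\qquad (u(w),p(w))=w-\operatorname{prox}_G(w).$$

By Moreau's theorem [21, Section 31], this is a bijection from $\mathbb R^{2d}$ onto the graph of $\partial G$. Moreover, $\operatorname{prox}_G$ is nonexpansive and is the gradient of a convex function. At almost every $w$ it therefore has a symmetric derivative $D$ with $0\preceq D\preceq I$.

Let $\Delta_0,\Delta_1,\Delta_2$ be the absolute Jacobian determinants of the Lipschitz maps

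$$w\mapsto(v,p),\qquad w\mapsto(v,u),\qquad w\mapsto(t,p),$$

in this order. We claim that

$$\Delta_0^2\le\Delta_1\Delta_2. \tag{3.2}$$

Both sides are continuous functions of $D$, so we may assume that $D$ is invertible. The matrix $H=D^{-1}-I$ is positive semidefinite, and $I-D=HD$. Splitting $H$ into $d\times d$ blocks, we obtain

$$\Delta_0=|\det H_{21}|\det D,\qquad\Delta_1=\det H_{11}\det D,\qquad\Delta_2=\det H_{22}\det D.$$

Write $H_{ij}=X_i^TX_j$ with $2d\times d$ matrices $X_1,X_2$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $(\det H_{21})^2\le\det H_{11}\det H_{22}$. This proves (3.2).

We use the area formula [14, Section 3.3]. For a Lipschitz map $\Psi:\mathbb R^{2d}\to\mathbb R^{2d}$ and a Borel function $\varphi\ge0$, it states that

$$\int\varphi(w)\,|\det\Psi'(w)|\,dw=\int\sum_{w\in\Psi^{-1}(w')}\varphi(w)\,dw'.$$

Applied to indicator functions of balls, it shows that almost every fibre of $\Psi$ is countable.

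Next we show that the fibres of $w\mapsto(v,u)$ and of $w\mapsto(t,p)$ are convex. Write $\xi=(t,v)$ and $\xi^*=(u,p)$. Two points of the graph that belong to the same fibre satisfy $(\xi_1-\xi_2)^T(\xi_1^*-\xi_2^*)=0$. Hence $\xi^T\xi^*$ is affine along the segment joining them. The function

$$G(\xi)+G^*(\xi^*)-\xi^T\xi^*$$

is then convex along this segment. It is nonnegative and vanishes at both ends, so it vanishes throughout. The segment thus lies in the graph of $\partial G$. Since $w=\xi+\xi^*$, the fibre is convex. Consequently, almost every fibre of these two maps has at most one point.

Put $\Omega=\{w:t(w)\in T',\ u(w)\in U'\}$ and $\varphi(w)=f_1(v(w))f_2(p(w))$. The area formula now yields

$$\int_\Omega\varphi\Delta_1\,dw\le\beta\int_{U'}\int f_1(v)\,dv\,du=\beta\operatorname{vol}U',$$

$$\int_\Omega\varphi\Delta_2\,dw\le\alpha\int_{T'}\int f_2(p)\,dp\,dt=\alpha\operatorname{vol}T'.$$

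By the same formula, the integral in the lemma equals $\int_\Omega\varphi\Delta_0\,dw$. The assertion follows from (3.2) and the Cauchy–Schwarz inequality. ■

**Theorem 3.3** *Let $W$ have full row rank, let $R$ be symmetric and positive semidefinite, and assume (A4) and (A5). Then*

$$E\,N(T)\ \le\ \prod_{i=1}^k\Big(2+2m\sqrt{\frac{\tau_i\sigma_i}{\delta\varepsilon}}\Big).$$

**Proof:** Call an index $j$ *degenerate* at a Kuhn–Tucker point if both $y_j=l_j$ and $r_j=0$. Let $\mathcal F$ be a face of $T$, let $d$ be its dimension, and let $J$ be a set of $d$ indices. Denote by $\mathcal C(\mathcal F,J)$ the set of Kuhn–Tucker points with $t\in\mathcal F$ at which all $j\in J$ are degenerate. We charge each nonempty $\mathcal P_B$ to a point of one of these sets, and count those points with Lemma 3.2.

*Step 1: General position.* Almost surely the following hold for every face $\mathcal F$, of dimension $d$.

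(a) A Kuhn–Tucker point with $t\in\mathcal F$ has at most $d$ degenerate indices.

(b) Each set $\mathcal C(\mathcal F,J)$ is finite, and its points have different components $t$.

To see this, take any partition of $\{1,\dots,m\}$ into sets $J_1,J_2,J$. Consider the affine space of all $(y,u,\eta,r)$ with

$$Wy\in\operatorname{aff}\mathcal F\times\{z_2\},\qquad\eta_j=0\ \ (j\notin J_1),\qquad r_j=0\ \ (j\notin J_2).$$

As $W$ has full row rank, its dimension is

$$(m-s+d)+s+|J_1|+|J_2|=2m+d-|J|.$$

Map this space affinely into $\mathbb R^{2m}$ by

$$(y,u,\eta,r)\mapsto(r+W^Tu-Ry,\ y-\eta).$$

Every Kuhn–Tucker point with $t\in\mathcal F$ at which the indices in $J$ are degenerate gives a preimage of $(q,l)$, for some choice of $J_1,J_2$.

If $|J|>d$, the image of the map is a null set. If $|J|=d$, the map is either bijective or has a null image. There are finitely many partitions, and $(q,l)$ has a density. This proves (a) and the finiteness in (b).

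For fixed $t$, the Kuhn–Tucker points of the convex program (3.1) form a convex set, and degeneracy of the indices in $J$ is an affine condition. A finite convex set has at most one point, which completes the proof of (b).

*Step 2: Charging.* The polyhedron $\mathcal P_B$ contains no line. Indeed, along a line in $\mathcal P_B$, the constraints $t\in T$, $y\ge l$ and $r\ge0$ force $t$, $y$ and $r$ to be constant. Then $W^Tu$, and hence $u$, is constant as well.

So a nonempty $\mathcal P_B$ has a vertex $(t,y,u)$. Let $\mathcal F$ be the face of $T$ that contains $t$ in its relative interior, and let $d=\dim\mathcal F$. At least $k+m+s$ constraints are active at the vertex. The active constraints are the $s$ equations $Wy=(t,z_2)$, the $m$ equations prescribed by $B$, $k-d$ constraints of the box, and one further constraint for each degenerate index.

Hence there are at least $d$ degenerate indices, and by (a) exactly $d$. Let $J$ be the set of these indices. An index $j\notin J$ belongs to $B$ if and only if $r_j=0$. So the vertex determines $B\setminus J$, and it is charged by at most $2^d$ sets $B$. Almost surely, therefore,

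$$N(T)\ \le\ \sum_{\mathcal F}2^{\dim\mathcal F}\sum_{|J|=\dim\mathcal F}\#\mathcal C(\mathcal F,J). \tag{3.3}$$

*Step 3: Counting.* Let $I\subset\{1,\dots,k\}$ be the set of coordinates that vary on $\mathcal F$, and let $|J|=|I|$. We show that

$$E\,\#\mathcal C(\mathcal F,J)\ \le\ \prod_{i\in I}\sqrt{\frac{\tau_i\sigma_i}{\delta\varepsilon}}. \tag{3.4}$$

For $I=\emptyset$ this follows from (b). Otherwise, condition on all $q_j,l_j$ with $j\notin J$. For $t\in\operatorname{aff}\mathcal F$ and $v\in\mathbb R^J$ define the convex function

$$G_0(t_I,v)=\inf\Big\{\sum_{j\notin J}q_jy_j+\tfrac12y^TRy\ :\ Wy=(t,z_2),\ y_J=v,\ y_j\ge l_j\ (j\notin J)\Big\}.$$

It depends on neither $q_J$ nor $l_J$.

Let $(t,y,u)\in\mathcal C(\mathcal F,J)$, and let $y'$ be feasible in the definition of $G_0(t_I',v')$. Writing $f$ for the objective of (3.1), we have

$$f(y')-f(y)\ \ge\ (W^Tu+r)^T(y'-y)\ \ge\ u_I^T(t_I'-t_I).$$

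The last step uses $r_J=0$ and $r_j(y_j'-y_j)=r_j(y_j'-l_j)\ge0$ for $j\notin J$. Since $y_J=l_J$, it follows that $G_0(t_I,l_J)$ is finite and

$$(u_I,-q_J)\in\partial G_0(t_I,l_J). \tag{3.5}$$

If $G_0$ is not proper, (3.5) is impossible and $\mathcal C(\mathcal F,J)$ is empty. Otherwise, (3.5) also holds for the closure $G$ of $G_0$, which is proper [21, Corollary 23.5.2].

Apply Lemma 3.2 to $G$. Take for $T',U'$ the projections of $T,U$ on the coordinates in $I$, and for $f_1,f_2$ the densities of $l_J$ and $-q_J$. These densities are bounded by $\varepsilon^{-|I|}$ and $\delta^{-|I|}$. By (b), (A5) and (3.5), we have $\#\mathcal C(\mathcal F,J)\le\nu(l_J,-q_J)$ almost surely. This gives (3.4).

Finally, each $I$ belongs to $2^{k-|I|}$ faces, and there are at most $m^{|I|}$ choices of $J$. Hence (3.3) and (3.4) imply

$$E\,N(T)\ \le\ 2^k\sum_{I\subset\{1,\dots,k\}}\ \prod_{i\in I}m\sqrt{\frac{\tau_i\sigma_i}{\delta\varepsilon}},$$

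which is the asserted product. ■

**Remark 3.4** *The square root cannot be replaced by a smaller power, even at the price of a factor polynomial in $m$.*

Take the program $\min\{c(y):y\in Y(t)\}$ of Section 2, with $m=2n$ and $T=[-2^n,2^n]$. Raise the costs and relax the bounds by arbitrary amounts of at most $\delta=\varepsilon=1/(4n)$.

In the variables $y-l$, the constraints are again those of Lemma 2.2, with $t$ shifted by at most $\varepsilon$ and each $b_i$ changed by at most $3\varepsilon$. The change of costs is a linear function with Lipschitz constant at most $1/2$. So the point $y(t)$ of that lemma is the unique optimal solution. Each $\psi_{i-1}$ changes by at most $3n\varepsilon<1$, and by (2.2) the $2^n$ sign patterns at the points $t_a$ are preserved.

No two of these points lie in the same lineality region. Otherwise the mean of their solutions would be optimal at the midpoint, although for some $i$ both its components $y_i^\pm$ exceed their bounds. Thus there are at least $2^n$ regions.

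The perturbed value function has Lipschitz constant at most $2^n$, so (A5) holds with $\sigma_1=2^{n+1}$. Theorem 3.3 then gives the bound $O(n^22^n)$. For $k$ separate copies of the program, the two numbers are $2^{kn}$ and $O(n^{2k}2^{kn})$.

The example also shows that neither perturbation can be dropped. Rescale $t$ and the objective so that $T=U=[-1,1]$. Rescaling the variables then makes either $\delta$ or $\varepsilon$ equal to 1. The other perturbation may be set to zero, and $2^n$ regions remain.

## 4 Conclusions and Applications

We now return to the linear model and fix $k$. The first step is to show that all computations take time polynomial in $N(T)$. Consider the following tasks, for rational data and a rational box $T$.

**(T1)** Decide BOX, where $Z-V\subset T$.

**(T2)** Compute $\tilde Q(\chi)$ and $\tilde Q'(\chi)$ exactly, where $Z-\chi\subset T$.

**(T3)** Find $x\in C$ whose objective value in (1.1) is within $2^{-b}$ of the optimum, where $g$ is linear, $C$ is a nonempty polytope given by inequalities, and $Z-A(C)\subset T$.

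In (T2) and (T3), the density of $\mu$ is a polynomial on the box $Z$, given by the full list of its coefficients, and is zero elsewhere. It need not be continuous, so uniform distributions are included. The integer $b$ is given in unary.

**Lemma 4.1** *For fixed $k$, under (A1) and (A2), tasks (T1)–(T3) can be carried out in time polynomial in $N(T)$ and the length of the input.*

**Proof:** We compute $\Phi$ on $T$ by outer approximation, as in [8]. Maintain a nonempty list of bases, each optimal somewhere in $T$. Let $\phi\le\Phi$ be the maximum of the corresponding affine functions

$$t\mapsto q^Tl+(u^B)^T((t,z_2)-Wl).$$

Enumerate the vertices of $\{(t,\zeta):t\in T,\ \zeta\ge\phi(t)\}$. Since $k$ is fixed, this takes polynomial time.

If $\Phi(t)>\zeta$ at some vertex, add a basis that is optimal at $t$. Such a basis can be found in polynomial time [15], [19], and it is not yet in the list. If there is no such vertex, convexity gives $\Phi=\phi$ on $T$. There are at most $N(T)$ rounds.

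Let $\mathcal K_1,\mathcal K_2,\dots$ be the full-dimensional pieces of $\phi$ in $T$, with gradients $d_1,d_2,\dots$. The piece $\mathcal K_j$ meets $\operatorname{int}Z-\chi$ if and only if $\chi\in\operatorname{int}(Z-\mathcal K_j)$. Form the arrangement of the facet hyperplanes of all polytopes $Z-\mathcal K_j$ and the hyperplanes defining $V$. The vertex argument in the proof of Theorem 3.1 shows that it suffices to test Lemma 2.1(ii) at those vertices of the arrangement that lie in $V$. There are polynomially many of them, which settles (T1).

For (T2) we use

$$\tilde Q(\chi)=\sum_j\int_{\chi+\mathcal K_j}\phi(z-\chi)\,\mu(dz),\qquad\tilde Q'(\chi)=-\sum_jd_j\,\mu(\chi+\mathcal K_j).$$

These are integrals of polynomials over rational polytopes of fixed dimension. They are computed exactly after triangulation.

In (T3), replacing $\Phi$ by $\phi$ does not change the objective on $C$. The resulting convex function and its gradient can be evaluated at every rational point in the same way. The ellipsoid method [15, Chapter 4], applied in the affine hull of $C$, then solves (T3). ■

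To obtain a statement in the bit model, we perturb on a grid. Start from rational data $W,q^0,z_2$ that satisfy (A1) and (A2) with $l=0$. For rational $\delta,\varepsilon>0$ put

$$q_j=q_j^0+\delta\omega_j,\qquad l_j=-\varepsilon\omega_{m+j}\qquad(j=1,\dots,m), \tag{4.1}$$

where $\omega_1,\dots,\omega_{2m}$ are independent and uniform on the multiples of $4^{-m}$ in $[0,1)$. This enlarges the primal and the dual feasible sets, so (A1) and (A2) are preserved. Let $\tau$ be the largest side of $T$. Let $\sigma$ be the side of a cube that contains $\pi_1\{u:W^Tu\le q^0+\delta\mathbf 1\}$.

**Corollary 4.2** *Fix $k$. There are algorithms that always carry out (T1)–(T3) correctly for the perturbed model (4.1) and have the following property. If $T$ is chosen before the perturbation, then for each $\eta\in(0,1)$, with probability at least $1-\eta$, their running time is polynomial in the length of the input, $\tau\sigma/(\delta\varepsilon)$ and $1/\eta$.*

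**Proof:** If $\omega$ were uniform on $[0,1]^{2m}$, Theorem 3.3 would bound $E\,N(T)$ by (1.4).

For each $B$, the set of $\omega$ with $\mathcal P_B\neq\emptyset$ is a projection of a polyhedron. It therefore meets each line parallel to a coordinate axis in an interval. Replacing one continuous coordinate by a discrete one thus increases its probability by at most $4^{-m}$.

Passing to the grid in all coordinates increases $E\,N(T)$ by at most $2^m\cdot2m\cdot4^{-m}\le1$. Now apply Markov's inequality and Lemma 4.1. ■

This is polynomial smoothed complexity in the sense of [5], with $\delta\varepsilon/(\tau\sigma)$ as the relative size of the perturbation. The answers refer to the perturbed model.

Without perturbation, (T1) is hard by Theorem 3.1. Task (T2) is #P-hard already for $k=1$ and a uniform distribution. We claim no novelty for this fact (cf. [13], [16], [10]), but it follows quickly from Section 2. Take $\gamma=3$ and

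$$h(y)=-\min\{S(y),\,1-|y_n^++y_n^--1|\}$$

in (2.1). By (2.2) and (2.4), the integral of $3P-\Phi$ over $[-2^n,2^n]$ is the number of satisfying assignments of $F$. The integral of $P$ is known from (2.3).

Theorem 3.3 does not involve $\mu$, so it also applies outside stochastic programming. For $k=1$ and $R=0$, it bounds the expected number of bases on a parametric simplex path in a prescribed direction. For positive definite $R$, the optimal solution of (3.1) is affine in $t$ on the projection of each $\mathcal P_B$. Under (A4) and (A5), the theorem therefore bounds the expected number of affine pieces in the explicit solution of a multiparametric quadratic program, the object computed in explicit model predictive control [6].

## 5 Final Remarks

The difficulty of verification noted in [26] is inherent in the problem. Two random components make strong convexity hard to decide, even when the interior-point condition of Theorem 1.1 holds. For a fixed number of random components, however, a very large lineality complex requires finely tuned costs and bounds. After both are perturbed, its expected size is controlled by the number of variables, the ranges of the random rows and of their multipliers, and the size of the perturbation. In this sense, working with the explicit complex, as proposed in [26], is efficient.

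Two questions are left open. First, we have not determined the best power of $m$ in Theorem 3.3. Second, the bound holds for each fixed $z_2$, but we do not claim it for a vector $z_2$ chosen after the perturbation. For this reason (T3) is restricted to model (1.1), where the first-stage decision does not enter the deterministic rows.
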